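# A POLYNOMIAL-TIME ADDITIVE APPROXIMATION SCHEME FOR NONCONVEX QUADRATIC PROGRAMS OVER A BALL WITH ANY NUMBER OF QUADRATIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a quadratic function over the Euclidean unit ball subject to $m$ quadratic inequalities. None of the functions has to be convex, and their matrices and linear terms are scaled to have norm at most one. We give a deterministic method that either proves infeasibility or finds a point that exceeds the global minimum by at most $\varepsilon$ and violates each inequality by at most $\varepsilon$. Its running time is $(m+1)^{O(1/\varepsilon^2)}$ times a fixed polynomial in the input length, and is therefore polynomial for every fixed $\varepsilon$. A randomized version uses $(m+1)^{O(1/\varepsilon^2)}N\log^2N$ arithmetic operations, where $N$ is the size of the sparse data. Under the gap exponential time hypothesis, the order $1/\varepsilon^2$ of the exponent is optimal, even for a concave objective and linear constraints.

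**Key words.** nonconvex quadratic programming, quadratic constraints, approximation scheme, trust region subproblem, global optimization

**AMS subject classifications.** 90C20, 90C26, 90C60, 68W25

## 1. Introduction.

The subject of this paper is the quadratically constrained quadratic program

$$
\text{(P)}\qquad
\begin{aligned}
\min\quad & q_0(\mathbf x)\\
\text{s.t.}\quad & q_i(\mathbf x)\le c_i,\quad i=1,\dots,m,\\
& \mathbf x\in B=\{\mathbf x\in\mathbb R^n:\|\mathbf x\|\le1\},
\end{aligned}
$$

where $m\ge1$ and $q_i(\mathbf x)=\mathbf x^T\mathbf A_i\mathbf x+\mathbf b_i^T\mathbf x$. The symmetric matrices $\mathbf A_i$ may be indefinite, and the data are scaled so that $\|\mathbf A_i\|\le1$ (spectral norm) and $\|\mathbf b_i\|\le1$. Let $t^*$ be the global optimal value, with $t^*=+\infty$ if (P) is infeasible. As in Beck, Ben-Tal, and Tetruashvili [5], a point $\mathbf x\in B$ is called an *$\varepsilon$-optimal and feasible solution* if

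$$
q_0(\mathbf x)\le t^*+\varepsilon,\qquad q_i(\mathbf x)\le c_i+\varepsilon,\quad i=1,\dots,m. \tag{1.1}
$$

In [5], such solutions are found by raising a parameter $t$ toward $t^*$ and solving a min-max problem for each value of $t$. The outer scheme does not need convexity [5, Theorem 2.2], but an efficient inner method is supplied only for convex functions. The test problems of [5] are all quadratic. This suggests asking whether, for quadratic data, convexity is needed at all to reach (1.1) in polynomial time. We show that for each fixed $\varepsilon$ it is not.

Earlier global guarantees for (P) restrict either the number of constraints or their structure. For the trust region subproblem and its generalization with one quadratic constraint, nearly linear time methods are known [10, 15, 16]. For every *fixed* $m$, Bienstock [7], building on [4, 14], attains (1.1) in time polynomial in the input length and $\log(1/\varepsilon)$; the degree of the polynomial grows with $m$. For linear constraints, Vavasis [22] gives an approximation scheme when the objective has a fixed number of negative eigenvalues.

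For unrestricted $m$, the standard tool is the semidefinite relaxation, which is already inexact for two ellipsoids (see, e.g., [9]). It yields an $O(\log m)$ approximation ratio for concentric ellipsoids [18]. Its solutions can be reduced to rank $O(\varepsilon^{-2}\log m)$ with small error [21], but a solution of (P) requires rank one. We know of no earlier method that attains (1.1) in polynomial time for fixed $\varepsilon$ and unrestricted $m$ and $n$.

Section 2 reduces (P) to a sequence of level problems, and section 3 solves them by the *moving center method*. The method rests on the following alternative. Given a center $\mathbf u$, either some mixture of points satisfies the constraints on average and has small variance around $\mathbf u$ in every direction, or every solution lies at a definite distance from $\mathbf u$ within a computable subspace. In the first case the mixture can be rounded to one point. In the second case we branch on a few new centers, one of which is closer to a solution. The progress is proportional to the logarithm of the number of branches, so the size of the search tree does not depend on $n$.

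Several ingredients are borrowed. Minimizing a largest eigenvalue around a trial center, and moving the center by means of the dual solution, is an idea of Cheng, Diakonikolas, and Ge [11] in robust mean estimation. Reducing the covariance of a relaxed solution before rounding it appears in [2, 3], where higher levels of semidefinite hierarchies are used. Our inner iteration is Blackwell's [8], and our rounding is of the type used in [18, 21], derandomized as in [20].

In section 4 we obtain the main result: a point satisfying (1.1), or a proof of infeasibility, is found in time $(m+1)^{O(1/\varepsilon^2)}$ times a fixed polynomial in the input length. We also treat exact feasibility for convex constraints with a Slater point, and least squares problems with quadratic residuals. In section 5 we prove that, under the gap exponential time hypothesis, the exponent must be of order $1/\varepsilon^2$. The constant in our exponent is large, so the contribution is a complexity result and not a practical algorithm.

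## 2. Problem formulation.

### 2.1. The setting.

Let $M=m+1$, $\mathbf q=(q_0,\dots,q_m)^T$, and $\varepsilon\in(0,1]$. The following assumption is in force throughout.

*Assumption A.* $\|\mathbf A_i\|\le1$ and $\|\mathbf b_i\|\le1$ for $i=0,\dots,m$.

It implies $|q_i|\le2$ on $B$. The assumption only fixes the units in which errors are measured. Indeed, if $\omega_i=\max_Bq_i-\min_Bq_i$, then comparing the values at $\mathbf 0$ and $\pm\mathbf x$ gives $\|\mathbf A_i\|\le\omega_i$ and $\|\mathbf b_i\|\le\omega_i/2$. Thus it holds when each function is divided by its range.

We write $P_C$ for the Euclidean projection onto $C$, and $(\cdot)_+$ for the positive part of a number, a vector, or a symmetric matrix. For $\mathbf v\in\mathbb R^M$ and $p\ge2$, set

$$
|\mathbf v|_p=\Big(\frac1M\sum_i|v_i|^p\Big)^{1/p},\qquad\text{so that}\qquad |\mathbf v|_p\le\|\mathbf v\|_\infty\le M^{1/p}|\mathbf v|_p .
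$$

The number $N$ is $n+m$ plus the number of nonzero entries in the data. *Operations* are real arithmetic operations, including elementary functions and, in randomized methods, Gaussian sampling. A symmetric eigendecomposition of order $k$ is charged $O(k^3)$ operations. Finite precision is treated in Appendix B.

We use two known facts on the trust region subproblem. Let $h$ be a quadratic function, possibly nonconvex, whose Hessian and linear term have norm at most $\beta$. For $0<\tau\le\beta/2$, a *$\tau$-minimizer* is a point $\mathbf y\in B$ with $h(\mathbf y)\le\min_Bh+\tau$.

- **(T1)** A $\tau$-minimizer can be found deterministically in time polynomial in $n$ and $\log(\beta/\tau)$. For rational data this also holds in the bit model, with polynomial dependence on the input length [23], [7, Theorem 1.3].
- **(T2)** With probability at least $1-\delta$, a $\tau$-minimizer lies in the block Krylov subspace of dimension $O(\sqrt{\beta/\tau}\,\log(2n/\delta))$ generated by the Hessian from the linear term and one uniformly random unit vector [10].

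The next elementary lemma is needed for both the upper and the lower bound. Its proof is in Appendix A.

**LEMMA 2.1.** *Let $L_j=\{\mathbf a\in\mathbb Z^j:0<\|\mathbf a\|^2\le4j\}$. Then:*

(a) *$|L_j|\le16^j$, and $L_j$ can be listed in time $2^{O(j)}$.*

(b) *For every nonzero $\mathbf w\in\mathbb R^j$ there is an $\mathbf a\in L_j$ with the same sign pattern as $\mathbf w$ (zeros included) such that $\mathbf a^T\mathbf w\ge\sqrt j\,\|\mathbf w\|$.*

### 2.2. Reduction to level problems.

Let $K\subseteq\mathbb R^M$ be a nonempty closed convex set. The *level problem* with data $(K,p,\varepsilon)$ is to do one of the following:

$$
\text{find }\mathbf x\in B,\ \mathbf z\in K\text{ with }|\mathbf q(\mathbf x)-\mathbf z|_p\le\varepsilon,\qquad\text{or establish that }\mathbf q(B)\cap K=\emptyset. \tag{2.1}
$$

For (P), the relevant sets are $K_t=\{\mathbf z:z_0\le t,\ z_i\le c_i,\ i=1,\dots,m\}$. Note that $\mathbf q(B)$ meets $K_t$ exactly when $t\ge t^*$. We use a fixed-step version of the ascending scheme of [5].

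**Algorithm ASC.**

- **Initialization:** Set $t_1=-2$ and $p=\max\{2,\lceil\ln M\rceil\}$.
- **Step $k$ ($k\ge1$).** Solve the level problem $(K_{t_k},p,\varepsilon/6)$. If a point $\mathbf x$ is found, output it. Otherwise, declare (P) infeasible if $t_k\ge2$, and set $t_{k+1}=t_k+\varepsilon/2$ if $t_k<2$.

**LEMMA 2.2.** *ASC stops after at most $8/\varepsilon+2$ steps. It either outputs a point satisfying (1.1) or correctly declares (P) infeasible.*

*Proof.* The step count is immediate. A step that finds no point establishes $t_k<t^*$. A feasible problem has $t^*\le2$, so a declaration of infeasibility is correct.

Suppose that a point is found at step $k$. Then $t_k\le t^*+\varepsilon/2$, because $t_1\le t^*$ and, if $k>1$, $t_{k-1}<t^*$. Since $M^{1/p}\le e$, we have $\|\mathbf q(\mathbf x)-\mathbf z\|_\infty\le\varepsilon/2$ for some $\mathbf z\in K_{t_k}$. This gives (1.1). □

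## 3. The moving center method.

Fix a level problem $(K,p,\varepsilon)$, and call $\mathbf x^*\in B$ a *solution* if $\mathbf q(\mathbf x^*)\in K$. If $\operatorname{dist}(\mathbf 0,K)>2\sqrt M$, then there is no solution. We therefore assume that $\operatorname{dist}(\mathbf 0,K)\le2\sqrt M$. Set

$$
\eta=\frac{\varepsilon^2}{2500\,p},\qquad \tau=\frac{\eta^2}{2},\qquad T=\Big\lceil\frac{192M}{\eta^2}\Big\rceil,\qquad J=\Big\lceil\frac5\eta\Big\rceil. \tag{3.1}
$$

### 3.1. The inner iteration.

For a center $\mathbf u\in B$ and points $\mathbf y_1,\dots,\mathbf y_k\in B$, define

$$
\mathbf r_k=\frac1k\sum_{j=1}^k\mathbf q(\mathbf y_j),\qquad
\mathbf S_k=\frac1k\sum_{j=1}^k(\mathbf y_j-\mathbf u)(\mathbf y_j-\mathbf u)^T,
$$

$$
\mathbf z_k=P_K(\mathbf r_k),\qquad \boldsymbol\lambda_k=\mathbf r_k-\mathbf z_k,\qquad \mathbf D_k=(\mathbf S_k-\eta\mathbf I)_+ .
$$

The procedure below tries to drive both residuals $\boldsymbol\lambda_k$ and $\mathbf D_k$ to zero.

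**Algorithm AVG($\mathbf u$).**

- **Initialization:** Set $\mathbf y_1=\mathbf u$.
- **Step $k$ ($1\le k<T$).** Compute a $\tau/2$-minimizer $\mathbf y_{k+1}$ over $B$ of
$$
h_k(\mathbf y)=\boldsymbol\lambda_k^T(\mathbf q(\mathbf y)-\mathbf z_k)+(\mathbf y-\mathbf u)^T\mathbf D_k(\mathbf y-\mathbf u)-\eta\operatorname{tr}\mathbf D_k .
$$
If $h_k(\mathbf y_{k+1})>\tau$, stop and return the matrix $\mathbf D=\mathbf D_k$.
- **Termination:** If no matrix was returned, return the *mixture* $\mathbf y_1,\dots,\mathbf y_T$.

**LEMMA 3.1.** (a) *If AVG($\mathbf u$) returns a matrix $\mathbf D$, then every solution $\mathbf x^*$ satisfies*

$$
(\mathbf x^*-\mathbf u)^T\mathbf D(\mathbf x^*-\mathbf u)>\eta\operatorname{tr}\mathbf D+\tau/2. \tag{3.2}
$$

(b) *If it returns a mixture, then $\|\mathbf r_T-\mathbf z_T\|\le\eta$ and $\mathbf S_T\preceq2\eta\mathbf I$.*

*Proof.* (a) At the last step, $h_k>\tau/2$ on all of $B$. Since $\mathbf q(\mathbf x^*)\in K$ and $\mathbf z_k=P_K(\mathbf r_k)$, we have $\boldsymbol\lambda_k^T(\mathbf q(\mathbf x^*)-\mathbf z_k)\le0$. Hence $h_k(\mathbf x^*)>\tau/2$ implies (3.2).

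(b) Equip pairs (vector, symmetric matrix) with the sum of the Euclidean and Frobenius inner products. Let $\mathcal C=K\times\{\mathbf Z:\mathbf Z\preceq\eta\mathbf I\}$. The projection of $(\mathbf r_k,\mathbf S_k)$ onto $\mathcal C$ is $\Pi_k=(\mathbf z_k,\mathbf S_k-\mathbf D_k)$, and the residual is $R_k=(\boldsymbol\lambda_k,\mathbf D_k)$. Put

$$
W_k=\big(\mathbf q(\mathbf y_{k+1}),\ (\mathbf y_{k+1}-\mathbf u)(\mathbf y_{k+1}-\mathbf u)^T\big).
$$

Because $\langle\mathbf D_k,\mathbf S_k-\mathbf D_k\rangle=\eta\operatorname{tr}\mathbf D_k$, we have

$$
\langle R_k,W_k-\Pi_k\rangle=h_k(\mathbf y_{k+1})\le\tau .
$$

Next, $\|\boldsymbol\lambda_k\|\le\|\mathbf r_k\|+\operatorname{dist}(\mathbf 0,K)\le4\sqrt M$, so $\|\mathbf q(\mathbf y_{k+1})-\mathbf z_k\|\le8\sqrt M$. The matrix components of $W_k$ and $\Pi_k$ are positive semidefinite and have trace at most 4. Therefore $\|W_k-\Pi_k\|^2\le64M+32\le96M$. Since $\Pi_k\in\mathcal C$,

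$$
(k+1)^2\|R_{k+1}\|^2\le\|kR_k+W_k-\Pi_k\|^2\le k^2\|R_k\|^2+2k\tau+96M .
$$

Summing over $k<T$ and using $\|R_1\|^2\le16M$, we obtain $\|R_T\|^2\le\tau+96M/T\le\eta^2$. Thus $\|\boldsymbol\lambda_T\|\le\eta$ and $\|\mathbf D_T\|\le\eta$, which proves the claim. □

### 3.2. Rounding a mixture.

A mixture with small variance in every direction can be replaced by a single point, even when its total variance is of order one.

**LEMMA 3.2.** *Let $\mathbf y_1,\dots,\mathbf y_T\in B$ satisfy $\mathbf S_T\preceq2\eta\mathbf I$. Then a point $\mathbf x\in B$ with*

$$
|\mathbf q(\mathbf x)-\mathbf r_T|_p\le42\sqrt{p\eta}
$$

*can be computed deterministically in $(MT)^{O(1)}N$ operations.*

*Proof.* Let $\bar{\mathbf y}$ be the mean of the points, and let $\mathbf Y$ have columns $(\mathbf y_j-\bar{\mathbf y})/\sqrt T$. Then $\mathbf Y\mathbf Y^T\preceq\mathbf S_T$, so $\|\mathbf Y\|^2\le2\eta$. Also $\|\mathbf Y\|_F^2\le1$. We will choose signs $\mathbf s\in\{\pm1\}^T$, form $\tilde{\mathbf x}=\bar{\mathbf y}+\mathbf Y\mathbf s$, and take $\mathbf x=P_B(\tilde{\mathbf x})$.

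Add one more quadratic, $q_*(\mathbf x)=\|\mathbf x\|^2$, which also satisfies Assumption A. For $i\in\{0,\dots,m,*\}$ and every sign vector $\mathbf s$,

$$
q_i(\tilde{\mathbf x})-\frac1T\sum_{j=1}^Tq_i(\mathbf y_j)=f_i(\mathbf s),\qquad f_i(\mathbf s):=\mathbf a_i^T\mathbf s+\mathbf s^T\mathbf C_i\mathbf s .
$$

Here $\mathbf a_i=\mathbf Y^T(2\mathbf A_i\bar{\mathbf y}+\mathbf b_i)$, and $\mathbf C_i$ is $\mathbf Y^T\mathbf A_i\mathbf Y$ with its diagonal set to zero. Consequently

$$
\|\mathbf a_i\|^2\le18\eta,\qquad\|\mathbf C_i\|\le4\eta,\qquad\|\mathbf C_i\|_F^2\le2\eta,\qquad\operatorname{tr}\mathbf C_i=0. \tag{3.3}
$$

Regard $f_i$ as a function on $\mathbb R^T$; it is affine in each coordinate. With $\theta=\frac16\sqrt{p/\eta}$, define

$$
\Phi(\mathbf s)=\frac1M\sum_{i=0}^m2\cosh(\theta f_i(\mathbf s))+2\cosh(\theta f_*(\mathbf s)).
$$

Let $\mathbf g$ be a standard Gaussian vector, let $\sigma=\sqrt{\pi/2}$, and set

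$$
\Phi_k(s_1,\dots,s_k)=\mathbb E\,\Phi(s_1,\dots,s_k,\sigma g_{k+1},\dots,\sigma g_T).
$$

For a symmetric matrix $\mathbf C$ with $\|\mathbf C\|\le1/4$, the Gaussian integral gives

$$
\mathbb E\,e^{\mathbf a^T\mathbf g+\mathbf g^T\mathbf C\mathbf g}
=\frac{\exp\big(\frac12\mathbf a^T(\mathbf I-2\mathbf C)^{-1}\mathbf a\big)}{\sqrt{\det(\mathbf I-2\mathbf C)}}
\le\exp\big(\|\mathbf a\|^2+\operatorname{tr}\mathbf C+2\|\mathbf C\|_F^2\big). \tag{3.4}
$$

The inequality uses $-\frac12\ln(1-2t)\le t+2t^2$ for $|t|\le1/4$.

By (3.1) and (3.3), $\|\theta\sigma^2\mathbf C_i\|\le2\pi\theta\eta<1/4$, and the same holds for all principal submatrices. Hence the equality in (3.4) evaluates every $\Phi_k$ in closed form. The inequality in (3.4) yields

$$
\Phi_0\le4\exp\big((9\pi+\pi^2)\theta^2\eta\big)\le4e^{13p/12}.
$$

The function $\Phi$ is convex in each coordinate, and $\mathbb E[\sigma g_j\mid\operatorname{sign}g_j]=\operatorname{sign}g_j$. By Jensen's inequality,

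$$
\tfrac12\Phi_{k+1}(s_1,\dots,s_k,1)+\tfrac12\Phi_{k+1}(s_1,\dots,s_k,-1)\le\Phi_k(s_1,\dots,s_k).
$$

Choosing the better sign at each step therefore produces $\mathbf s$ with $\Phi(\mathbf s)\le\Phi_0$. Now use $|t|^p\le(p/(e\theta))^p\,2\cosh(\theta t)$ and $4^{1/p}\le2$ to obtain

$$
\max\big\{|(f_0(\mathbf s),\dots,f_m(\mathbf s))|_p,\ |f_*(\mathbf s)|\big\}\le12e^{1/12}\sqrt{p\eta}<14\sqrt{p\eta}. \tag{3.5}
$$

It remains to account for the projection. If $\rho=\|\tilde{\mathbf x}\|>1$, then

$$
|q_i(\tilde{\mathbf x})-q_i(\mathbf x)|\le(\rho^2-1)+(\rho-1)\le2(\rho^2-1)\le2|f_*(\mathbf s)|,
$$

where the last step uses $\|\mathbf y_j\|\le1$. If $\rho\le1$, then $\mathbf x=\tilde{\mathbf x}$. Together with (3.5), this proves the bound.

Forming the $\mathbf a_i$ and $\mathbf C_i$ takes $(MT)^{O(1)}N$ operations. The choice of signs involves only matrices of order $T$. □

### 3.3. Moving the center.

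Suppose that AVG($\mathbf u$) returns $\mathbf D$. Let $d_1\ge\dots\ge d_\ell>0$ be its positive eigenvalues, with orthonormal eigenvectors $\mathbf e_1,\dots,\mathbf e_\ell$. For $1\le j\le\ell$ and $\mathbf a\in L_j$, define the new center

$$
\mathbf u_{j,\mathbf a}=P_B\Big(\mathbf u+\frac{\sqrt\eta}4\sum_{i=1}^ja_i\mathbf e_i\Big). \tag{3.6}
$$

There are at most $16^j$ centers of index $j$. The next lemma says that some center makes progress proportional to its index.

**LEMMA 3.3.** *For every solution $\mathbf x^*$ there exist $j\in\{1,\dots,\ell\}$ and $\mathbf a\in L_j$ such that*

$$
\|\mathbf u_{j,\mathbf a}-\mathbf x^*\|^2\le\|\mathbf u-\mathbf x^*\|^2-\eta j/4 .
$$

*Proof.* Let $w_i=\mathbf e_i^T(\mathbf x^*-\mathbf u)$ and $d_{\ell+1}=0$. Summation by parts in (3.2) gives

$$
\sum_{j=1}^\ell(d_j-d_{j+1})\Big(\sum_{i=1}^jw_i^2-\eta j\Big)>0 .
$$

Thus $\ell\ge1$, and $\sum_{i\le j}w_i^2>\eta j$ for some $j$. By Lemma 2.1(b), there is an $\mathbf a\in L_j$ with $\sum_{i\le j}a_iw_i\ge j\sqrt\eta$. Since $P_B$ is nonexpansive and $\mathbf x^*\in B$,

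$$
\|\mathbf u_{j,\mathbf a}-\mathbf x^*\|^2-\|\mathbf u-\mathbf x^*\|^2
\le-\frac{\sqrt\eta}2\sum_{i=1}^ja_iw_i+\frac\eta{16}\|\mathbf a\|^2
\le-\frac{\eta j}2+\frac{\eta j}4 . \qquad\square
$$

### 3.4. The method and its complexity.

A *node* is a pair $(\mathbf u,b)$ consisting of a center and a nonnegative integer budget.

**Algorithm MC (moving center).**

- **Initialization:** Start with the list containing the single node $(\mathbf 0,J)$.
- **General step.** Remove a node $(\mathbf u,b)$ from the list and run AVG($\mathbf u$).
  - If a mixture is returned, round it by Lemma 3.2, output the resulting $\mathbf x$ together with $\mathbf z_T$, and stop.
  - If a matrix of rank $\ell$ is returned, add the nodes $(\mathbf u_{j,\mathbf a},b-j)$ for all $1\le j\le\min\{b,\ell\}$ and $\mathbf a\in L_j$.
- **Termination:** If the list is empty, declare that $\mathbf q(B)\cap K=\emptyset$.

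**THEOREM 3.4.** *Under Assumption A, MC solves the level problem (2.1). It visits at most $33^J=2^{O(p/\varepsilon^2)}$ nodes, and uses at most $T$ projections onto $K$ and $T$ trust region subproblems per node. Apart from the projections onto $K$, its cost is as follows.*

(a) *With (T1), MC is deterministic and uses $2^{O(p/\varepsilon^2)}(Mn)^{O(1)}$ operations.*

(b) *With (T2), it uses $2^{O(p/\varepsilon^2)}M^{O(1)}N\log^2N$ operations. Any output pair is valid, and if a solution exists, a pair is output with probability at least $2/3$.*

*Proof.* If a pair is output, then Lemmas 3.1(b) and 3.2 give

$$
|\mathbf q(\mathbf x)-\mathbf z_T|_p\le42\sqrt{p\eta}+\eta\le43\sqrt{p\eta}=0.86\,\varepsilon. \tag{3.7}
$$

Suppose that a solution $\mathbf x^*$ exists. Call a node $(\mathbf u,b)$ *good* if $\|\mathbf u-\mathbf x^*\|^2\le\eta b/5$. The initial node is good. If a good node returns a matrix, Lemma 3.3 provides $j$ and $\mathbf a$ with

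$$
0\le\|\mathbf u_{j,\mathbf a}-\mathbf x^*\|^2\le\frac{\eta b}5-\frac{\eta j}4\le\frac{\eta(b-j)}5-\frac\eta{20}. \tag{3.8}
$$

Hence $j\le b$, and a good node with a smaller budget is added to the list. The list therefore cannot become empty before a mixture is returned. This proves that a declaration of emptiness is correct.

Let $\nu(b)$ be the largest possible number of nodes in a subtree whose root has budget $b$. Then $\nu(0)=1$, and by induction, for $b\ge1$,

$$
\nu(b)\le1+\sum_{j=1}^b16^j\nu(b-j)\le1+\tfrac{16}{17}\,33^b\le33^b .
$$

(a) The Hessian and linear term of $h_k$ have norm $O(M)$, because $\|\boldsymbol\lambda_k\|_1\le4M$ and $\|\mathbf D_k\|\le4$. Each node therefore costs a polynomial in $M$, $n$, and $1/\eta$. Powers of $1/\eta$ are absorbed in $2^{O(p/\varepsilon^2)}$.

(b) Store $\mathbf S_k$ and $\mathbf D_k$ in factored form. Their ranks are at most $T$, so their positive eigenvalues and the corresponding eigenvectors cost $O(nT^2+T^3)$ operations. A product with the Hessian of $h_k$ costs $O(N+nT)$.

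Apply (T2) with accuracy $\tau/4$ and $\delta=1/(3T\cdot33^J)$, and solve the restricted problem to accuracy $\tau/4$ by (T1). The subspace has dimension $(M/\eta)^{O(1)}\log N$. Constructing an orthonormal basis and solving the restricted problem take $(M/\eta)^{O(1)}N\log^2N$ operations.

With probability at least $2/3$, all subproblems are solved to the required accuracy. Finally, Lemma 3.1(b) uses only the verified inequalities $h_k(\mathbf y_{k+1})\le\tau$. Thus (3.7) holds even if some subproblem is solved incorrectly. □

## 4. An approximation scheme for problem (P).

Combining ASC with MC gives the main result.

**THEOREM 4.1.** *Suppose that (P) satisfies Assumption A, and let $\varepsilon\in(0,1]$.*

(a) *For rational data and rational $\varepsilon$, a deterministic algorithm either finds an $\varepsilon$-optimal and feasible solution or establishes that (P) is infeasible, using*

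$$
(m+1)^{O(1/\varepsilon^2)}\,I^{O(1)}
$$

*bit operations. Here $I$ is the length of the input, with matrices written in full.*

(b) *If (P) is feasible, a randomized algorithm finds an $\varepsilon$-optimal and feasible solution with probability at least $2/3$, using $(m+1)^{O(1/\varepsilon^2)}N\log^2N$ arithmetic operations.*

*All implied constants are absolute.*

*Proof.* Projection onto $K_t$ is a componentwise minimum. For the value of $p$ used in ASC, we have $2^{O(p/\varepsilon^2)}=M^{O(1/\varepsilon^2)}$, and this also absorbs the $O(1/\varepsilon)$ outer steps. Part (a) follows from Lemma 2.2, Theorem 3.4(a), and the finite precision implementation in Appendix B.

For (b), use Theorem 3.4(b). A step with $t_k<t^*$ either passes to the next level or outputs a point satisfying (1.1). If the first level with $t_k\ge t^*$ is reached, then $t_k\le t^*+\varepsilon/2$, and this step outputs such a point with probability at least $2/3$. □

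When only the objective is nonconvex and a Slater point is known, the constraints can be satisfied exactly.

**COROLLARY 4.2.** *Under Assumption A, suppose that $q_1,\dots,q_m$ are convex. Let $\bar{\mathbf x}\in B$ and $\gamma\in(0,1]$ be given, with $q_i(\bar{\mathbf x})\le c_i-\gamma$ for $i=1,\dots,m$. Then a feasible point with $q_0(\mathbf x)\le t^*+\varepsilon$ can be found deterministically in $(m+1)^{O(1/(\gamma\varepsilon)^2)}n^{O(1)}$ operations.*

*Proof.* Let $\alpha=\varepsilon/7$, and let $\hat{\mathbf x}$ be the output of ASC with tolerance $\alpha\gamma$. Put $\mathbf x=(1-\alpha)\hat{\mathbf x}+\alpha\bar{\mathbf x}$. By convexity,

$$
q_i(\mathbf x)\le c_i+(1-\alpha)\alpha\gamma-\alpha\gamma\le c_i,\qquad i=1,\dots,m.
$$

The function $q_0$ is 3-Lipschitz on $B$, so $q_0(\mathbf x)\le t^*+\alpha\gamma+6\alpha\le t^*+\varepsilon$. □

If errors are averaged over the functions, the degree of the polynomial no longer depends on $\varepsilon$.

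**COROLLARY 4.3.** *Under Assumption A, for any $\mathbf c\in\mathbb R^M$ the root mean square residual $|\mathbf q(\mathbf x)-\mathbf c|_2$ can be globally minimized over $B$, up to an additive error $\varepsilon$, in $2^{O(1/\varepsilon^2)}(Mn)^{O(1)}$ operations.*

*Proof.* The minimum lies between $\max\{0,|\mathbf c|_2-2\}$ and $|\mathbf c|_2$. Raise $t$ from the lower bound in steps of $\varepsilon/2$. For each $t$, run MC with $K=\{\mathbf z:|\mathbf z-\mathbf c|_2\le t\}$, $p=2$, and tolerance $\varepsilon/2$. As in Lemma 2.2, the first point found has the required accuracy. □

*Example 4.4.* Take $q_0(\mathbf x)=-\|\mathbf x\|^2$ and the constraints $\pm x_j\le0$, $j=1,\dots,n$. Then $t^*=0$.

The uniform mixture of the $2n$ signed coordinate vectors satisfies all constraints on average and has average objective value $-1$. Yet every point that violates the constraints by at most $\varepsilon$ has value at least $-n\varepsilon^2$. For $n$ much smaller than $\varepsilon^{-2}$, the mixture therefore cannot be rounded. Its covariance is $\mathbf I/n$, so a variance threshold of order at most $\varepsilon^2$, as in (3.1), is necessary.

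For $n\ge\varepsilon^{-2}$, the point $(1,\dots,1)^T/\sqrt n$ satisfies (1.1) and has value $-1$. Thus (1.1) allows values far below $t^*$ and points far from the feasible set. Theorem 4.1 makes no claim to the contrary. A two-sided estimate of $t^*$ requires an additional hypothesis, such as that of Corollary 4.2.

## 5. Optimality of the exponent.

The lower bound is conditional on the gap exponential time hypothesis [12, 17]. We use its standard bounded-occurrence form, obtained through the linear-size reduction of [19]. Each clause has three literals, and repetitions are allowed.

*Hypothesis Gap-ETH.* There are constants $\delta_0,\gamma>0$ and $\Delta\in\mathbb N$ for which the following task has no randomized algorithm with running time $O(2^{\delta_0s})$ and error probability at most $1/3$. Given a 3-CNF formula in $s$ variables, each occurring at most $\Delta$ times, decide whether it is satisfiable or whether every assignment violates at least $\gamma s$ clauses.

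**THEOREM 5.1.** *Assume Gap-ETH. There are constants $\kappa,\varepsilon_0>0$ such that, for every fixed $\varepsilon\in(0,\varepsilon_0]$, no randomized algorithm finds an $\varepsilon$-optimal and feasible solution of (P) with probability at least $2/3$ in time $O(I^{\kappa/\varepsilon^2})$. This holds even for feasible instances satisfying Assumption A in which $q_0(\mathbf x)=-\|\mathbf x\|^2$ and $q_1,\dots,q_m$ are linear.*

*Proof.* By adding unused variables, we may assume that $s$ is a perfect square. This multiplies $s$ by $1+o(1)$ and changes $\gamma$ by at most a constant factor.

Encode assignments as points of $\{\pm s^{-1/2}\}^s$, with positive coordinates meaning true. For a literal $l$, let $l(\mathbf x)=\pm x_j$ according to its sign. Consider the affine functions

$$
\pm x_j-s^{-1/2}\quad(j=1,\dots,s),\qquad -l_1(\mathbf x)-l_2(\mathbf x)-l_3(\mathbf x)-s^{-1/2}\quad(\text{one for each clause}).
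$$

Collect them in a vector $\mathbf v(\mathbf x)$, which has at most $(\Delta+2)s$ components. At an assignment, the function of a violated clause equals $2s^{-1/2}$, and all other components are nonpositive.

The matrix of $\mathbf v$ has absolute row sums at most 3 and absolute column sums at most $\Delta+2$. Its spectral norm is therefore at most an integer constant $\Lambda\ge\sqrt{3(\Delta+2)}$. Fix a constant $\beta>0$ such that

$$
\beta+\Lambda\big(\beta+\sqrt{3\beta}\big)<2\sqrt\gamma. \tag{5.1}
$$

Let $\varepsilon\le\beta/(4\Lambda)$ and $G=\lfloor\beta^2/(4\Lambda^2\varepsilon^2)\rfloor$. Let $\ell$ be the smallest perfect square that is at least $(\Delta+2)s/G$. Split $\mathbf v$, padded with zeros, into groups $\mathbf v^1,\dots,\mathbf v^G$ of length $\ell$. The instance is

$$
\min_{\mathbf x\in B}\Big\{-\|\mathbf x\|^2:\ \frac{\mathbf a^T\mathbf v^k(\mathbf x)}{2\Lambda\sqrt\ell}\le0\ \text{ for all }k\le G\text{ and all }\mathbf a\in L_\ell\text{ with }\mathbf a\ge\mathbf 0\Big\}. \tag{5.2}
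$$

It satisfies Assumption A, and $\mathbf x=\mathbf 0$ is feasible.

Suppose that the formula is satisfiable. Then $t^*=-1$. Let $\mathbf x$ be an $\varepsilon$-optimal and feasible solution, so that $\|\mathbf x\|^2\ge1-\varepsilon$. Applying Lemma 2.1(b) to $\mathbf v^k(\mathbf x)_+$, when this vector is nonzero, gives $\|\mathbf v^k(\mathbf x)_+\|\le2\Lambda\varepsilon$. Hence

$$
\|\mathbf v(\mathbf x)_+\|\le2\Lambda\varepsilon\sqrt G\le\beta .
$$

Let $\mathbf x'$ be the projection of $\mathbf x$ onto $[-s^{-1/2},s^{-1/2}]^s$, and let $\mathbf x''$ be the assignment given by the signs of $\mathbf x$, with ties broken arbitrarily. Then $\|\mathbf x-\mathbf x'\|\le\beta$. Since $(1-t)^2\le1-t^2$ on $[0,1]$,

$$
\|\mathbf x''-\mathbf x'\|^2\le1-\|\mathbf x'\|^2\le\varepsilon+2\beta\le3\beta .
$$

By (5.1), $\|\mathbf v(\mathbf x'')_+\|<2\sqrt\gamma$. Each violated clause contributes $4/s$ to the square of this norm, so $\mathbf x''$ violates fewer than $\gamma s$ clauses.

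The two cases in Gap-ETH can therefore be distinguished by solving (5.2), taking signs, and counting violated clauses. We have $m\le G\,16^\ell$ and $\ell=O(\varepsilon^2s)$. Thus there is a constant $C$, independent of $\varepsilon$, such that for all large $s$ both the length of (5.2) and the time to construct it are at most $2^{C\varepsilon^2s}$.

Take $\kappa=\delta_0/(2C)$, and choose $\varepsilon_0\le\beta/(4\Lambda)$ with $C\varepsilon_0^2\le\delta_0/2$. An algorithm with running time $O(I^{\kappa/\varepsilon^2})$ would then solve the gap problem in time $O(2^{\delta_0s/2})$, contradicting Gap-ETH. □

Theorems 4.1(a) and 5.1 show that, under Gap-ETH, the smallest polynomial degree with which (1.1) can be attained is $\Theta(\varepsilon^{-2})$ as $\varepsilon\to0$.

*Remark 5.1.* The tolerance in the constraints cannot be dropped from Theorem 4.1. Impose the inequalities $\mathbf v(\mathbf x)/\Lambda\le\mathbf 0$ directly, so that the instance has polynomial size. The argument above converts an exactly feasible point that is $\varepsilon$-optimal, for a small constant $\varepsilon$, into an assignment violating fewer than $\gamma s$ clauses. By the PCP theorem [1], finding such a point is NP-hard. Hardness results of this kind go back to [6].

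## Appendix A. Proof of Lemma 2.1.

(a) Every $\mathbf a\in L_j$ satisfies $\|\mathbf a\|_1\le2j$. There are $\binom{3j}{j}\le8^j$ nonnegative integer vectors with this property, and at most $2^j$ sign choices for each. List these candidates and discard those outside $L_j$.

(b) Set $a_i=\operatorname{sign}(w_i)\big\lceil\sqrt j\,|w_i|/\|\mathbf w\|\big\rceil$. The triangle inequality gives $\|\mathbf a\|\le2\sqrt j$, and

$$
\mathbf a^T\mathbf w\ge\sum_i\sqrt j\,w_i^2/\|\mathbf w\|=\sqrt j\,\|\mathbf w\|. \qquad\square
$$

## Appendix B. Finite precision.

We complete the proof of Theorem 4.1(a). Let $K=K_t$, and let $\rho$ be a sufficiently high fixed power of $\eta/(Mn)$. Store all centers and all points $\mathbf y_k$ on a fixed rational grid, rounding coordinates toward zero. The grid is chosen so that each point stays in $B$ and moves by at most $\rho$. Bit lengths then do not accumulate, and $\mathbf r_k,\mathbf S_k,\mathbf z_k,\boldsymbol\lambda_k$ are computed exactly. The symbols $\mathbf D_k$ and $h_k$ keep their exact meanings.

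*Eigenvectors.* In polynomial time, Jacobi's method [13] gives an eigendecomposition, accurate to $\rho$, of a symmetric matrix within Frobenius distance $\rho$ of $\mathbf S_k$. The map $\mathbf S\mapsto(\mathbf S-\eta\mathbf I)_+$ is nonexpansive in the Frobenius norm. We thus obtain numbers $d_i\ge0$ and $\rho$-approximations to orthonormal vectors $\mathbf e_i$ such that $\tilde{\mathbf D}=\sum_id_i\mathbf e_i\mathbf e_i^T$ is within $n^{O(1)}\rho$ of $\mathbf D_k$.

*The inner iteration.* It follows that $h_k$ is known to within $\tau/100$ on $B$. By (T1) we can compute a grid point $\mathbf y_{k+1}$ that is a $\tau/4$-minimizer of $h_k$. Continue if its computed value is at most $7\tau/8$, and stop otherwise. In the first case $h_k(\mathbf y_{k+1})\le\tau$, and in the second $h_k>\tau/2$ on $B$. These are the only facts used in Lemma 3.1.

*Branching.* The margin $\tau/2$ in (3.2) ensures that every solution satisfies

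$$
(\mathbf x^*-\mathbf u)^T\tilde{\mathbf D}(\mathbf x^*-\mathbf u)>\eta\operatorname{tr}\tilde{\mathbf D}.
$$

The proof of Lemma 3.3 therefore applies to $\tilde{\mathbf D}$. The centers (3.6) are computed to within $n^{O(1)}\rho$, and this error is absorbed by the term $\eta/20$ in (3.8).

*Rounding.* The matrices $\mathbf I-2\mathbf C$ arising in (3.4) have eigenvalues in $[1/2,3/2]$. Each $\Phi_k$ is a sum of positive terms whose logarithms are polynomially bounded, so it can be evaluated to relative error $1/(100T)$ in polynomial time. The selected signs then satisfy $\Phi(\mathbf s)\le1.04\,\Phi_0$, which still gives the constant 14 in (3.5). The error made in computing the final point is absorbed by the margin in (3.7).

Hence each node of MC takes a number of bit operations polynomial in $I$ and $1/\eta$. □
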